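# Polynomial-Time Prediction in Piecewise Affine Systems with Many Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing regret guarantees for noisy piecewise affine (PWA) systems rely on an oracle for PWA least squares, an NP-hard problem. We show that the random perturbations used to smooth these systems can replace the oracle. Suppose that the learner records the Gaussian perturbations added to its inputs, that the input gains of the modes are generic, and that the region boundaries leave enough input directions unread. We give an algorithm with regret $\mathsf{poly}\cdot T^{15/16}$ whose running time and regret are polynomial in all problem parameters, including the number of modes. The number of modes may be any polynomial in the state dimension, the noise may be large and of unknown law, and an adaptive adversary may choose the nominal trajectory. Under Gaussian process noise, the algorithm also attains sublinear simulation regret for feedback policies, with no Lyapunov condition. Under a standard lattice assumption, genericity cannot be weakened to pairwise separation of the modes.

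## 1 Introduction

A basic task in control and robotics is to learn a system whose dynamics change abruptly as its state moves. PWA systems are the standard model. Affine inequalities, called *guards*, divide the state-input space into $K$ regions, and each region has its own affine dynamics. The learner is never told which region, or *mode*, is active, and its data distribution moves whenever the controller changes.

Block, Simchowitz and Tedrake (2023) showed that noise makes this problem learnable. Under the directional smoothness condition of Block and Simchowitz (2022), they obtain regret $\mathsf{poly}\cdot T^{35/36}$ for prediction and, given a common Lyapunov function, for simulation. Block, Rakhlin and Simchowitz (2023) treat general piecewise continuous losses, and Voitovych et al. (2026) give recent results for general classes. All of these algorithms call an optimization oracle. For PWA models the oracle's task is NP-hard (Amaldi and Mattavelli, 2002), so these results leave open whether a system with many modes can be learned in polynomial time.

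Moment methods need no oracle, but they require much more regular data. In mixed linear regression, the covariates are typically Gaussian and the mode is independent of them (Sedghi et al., 2016; Diakonikolas and Kane, 2024; arXiv:2612.50967). Candocia et al. (2026) study linear experts whose covariates follow a Gaussian mixture. Closest to our method, Makkuva et al. (2019) allow the mode to depend on i.i.d. Gaussian covariates, provided that the regressors are linearly independent and orthogonal to the gating vectors. A controlled system offers neither a known covariate law nor this orthogonality.

Our starting point is that the perturbations in randomized smoothing (Suh et al., 2022) are injected by the controller, which can record them. Smoothed online learning uses them only to keep the state away from boundaries. We also use them to measure the hidden mode.

**Contributions.** Let $m$ be the output dimension, which is the state dimension in a dynamical system. Let $r$ be the rank of the guards restricted to the perturbed inputs. After an inverse-polynomial random perturbation of the input gains, we obtain polynomial running time and regret $\mathsf{poly}\cdot T^{15/16}$ in each regime below. Here $c$ and $\varepsilon$ are arbitrary positive constants.

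| Guards | Perturbed inputs | Modes |
|---|---|---|
| depend only on the state | $1$ | $K\le m^c$ |
| rank $r\le m^{1-\varepsilon}$, directions unknown | $O(r+1)$ | $K\le m^c$ |
| arbitrary directions | $K$ | $K\le m/3$ |

To our knowledge, this is the first online algorithm for noisy PWA systems whose running time and regret are both polynomial in $K$. We also obtain simulation regret $\mathsf{poly}(H)\cdot T^{31/32}$ for $H$-step trajectories.

**Key challenges.** Correlating the response with the perturbation estimates the local input gain, which identifies the mode. This fails when the perturbation crosses a guard, because a jump is then mistaken for a slope. Shrinking the perturbation does not help, since the signal shrinks as well. The resulting bias is signed, so an adversary can cancel it in one statistic while keeping it in another. Moreover, a single noisy sample says almost nothing about its mode, and some modes may be visited very rarely.

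**Our techniques.** We search for an input direction along which perturbations rarely change the mode. Mode changes are controlled by the Hessian of the smoothed maximum of the guard scores. This matrix is positive semidefinite, so nothing cancels over time. Our main identity expresses it as an unknown contraction of observable Hermite moments. A scaling procedure then finds a direction in which it is small. Moments along this direction reveal the sum of the covariates in each mode, and these sums are all that logistic regression needs to know about the labels.

## 2 Setting

Write $\bar x=(x,1)$ for $x\in\mathbb R^d$. The unknown map has $K\geq2$ modes:
$$
f(x)=\Theta_{g(x)}\bar x\in\mathbb R^m,\qquad g(x)=\operatorname*{argmax}_{i\in[K]}\langle w_i,\bar x\rangle .
$$
Ties go to the smallest index. The first $p$ coordinates of $x$ are perturbed, and we identify them with $\mathbb R^p$. In round $t$, an adversary chooses a nominal point $z_t$, and
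$$
x_t=z_t+\sigma\xi_t,\qquad y_t=f(x_t)+e_t .
$$
The learner sees $x_t$, predicts $\hat y_t$, and then sees $y_t$. Its regret is
$$
\mathrm{Reg}_T=\sum_{t=1}^T\|\hat y_t-f(x_t)\|^2 .
$$
Let $\mathcal G_t$ be the $\sigma$-field generated by everything that precedes the draw of $\xi_t$, including $z_t$. The adversary may know $f$ and the whole past.

**Smoothing.**

**Assumption 1 (Recorded perturbations).** Given $\mathcal G_t$, the vector $\xi_t$ is $N(0,I_p)$, and $e_t$ has mean zero and is independent of $\xi_t$. The learner observes $\xi_t$.

The law of $e_t$ is unknown and may change adaptively.

**Assumption 2 (Smoothness across guards).** For all $i\ne j$ and $s>0$,
$$
\mathbb P\big(|\langle w_i-w_j,\bar x_t\rangle|\le s\mid\mathcal G_{t-1}\big)\le s/\gamma .
$$

Recall that $x$ is $\sigma_{\rm dir}$-directionally smooth if every slab of half-width $s$ has probability at most $s/\sigma_{\rm dir}$. If this holds conditionally and the linear parts of the $w_i$ are $\gamma_0$ apart, then Assumption 2 holds with $\gamma=\sigma_{\rm dir}\gamma_0$.

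**Further Assumptions.**

**Assumption 3 (Scale).** We have $\|w_i\|\le1$ and $\|\Theta_i\|_F\le R$. For every $q\ge2$, the $L^q$ norms of $\|z_t\|$ and $\|e_t\|$ are at most $B\sqrt q$.

Let $\mathcal W\subset\mathbb R^p$ be the span of the first $p$ coordinates of the vectors $w_i-w_j$. Its dimension $r\le K-1$ is the *guard rank*. We call $\mathcal F=\mathbb R^p\cap\mathcal W^\perp$ the *free subspace*, since moving along it never changes the mode. The learner does not know $\mathcal F$.

With an oracle, Block, Simchowitz and Tedrake require the $\Theta_i$ to be pairwise separated. Without one, this is not enough.

**Proposition 1.** Consider instances satisfying Assumptions 1–3 with $p=m=d$, $r=1$, $K=O(\sqrt d\log d)$, $\sigma=1$, and $B,R,1/\gamma\le\mathsf{poly}(d)$. Suppose also that $\|\Theta_i-\Theta_j\|_F\ge1$ for $i\neq j$. A polynomial-time learner with expected regret $\mathsf{poly}(d)\,T^{1-\Omega(1)}$ on these instances yields a polynomial-time quantum algorithm for GapSVP with polynomial approximation factor.

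We therefore use a stronger notion of distinctness. Let $\Gamma_i\in\mathbb R^{m\times p}$, the *gain* of mode $i$, consist of the first $p$ columns of $\Theta_i$. For a polynomial $q(\beta)=\sum_j\langle q_j,\beta^{\otimes j}\rangle$ with symmetric $q_j$, put $\|q\|^2=\sum_j\|q_j\|_F^2$.

**Assumption 4 (Non-degeneracy of degree $D\geq1$).** For every unit $b\in\mathbb R^p$ and every $i$, some polynomial $q^{(i)}$ of degree at most $D$ and norm at most $\Lambda$ satisfies $q^{(i)}(\Gamma_jb)=\mathbb 1\{i=j\}$ for all $j$.

**Assumption 5 (Enough inputs).** Either $p\ge33(D+2)^2r+1$, or $D=1$ and $p\ge r+1$.

Assumption 4 is generic in the sense of smoothed analysis.

**Proposition 2.** Add independent $N(0,\rho^2)$ noise, with $\rho\le1$, to each entry of arbitrary gains of norm at most $R$. Suppose that
$$
K\le\binom{\lfloor m/(2Dp)\rfloor+D}{D},\qquad\text{or}\qquad D=1\ \text{ and }\ K\le m-2p+2 .
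$$
With probability at least $1-\delta$, Assumption 4 holds with $\Lambda\le\mathsf{poly}(m,p,K,R,1/\rho,1/\delta)$. The polynomial depends only on $D$.

Throughout, $T\ge4$, and $M$ is a known upper bound on
$$
\max\{2,d,m,K,B,R,\sigma,1/\sigma,1/\gamma,\Lambda,\log T\}.
$$
We write $A\lesssim A'$ if $A\le M^cA'$ for a constant $c$ depending only on $D$. Tuning parameters contain such factors $M^c$, chosen large enough in the order in which the proofs introduce them. Running time counts real arithmetic operations, with eigendecomposition as a polynomial-time primitive.

## 3 Algorithm and Guarantees

Algorithm 1 proceeds in epochs. Its subroutines are specified in Appendices D and E. The second returns a matrix with a fixed number $J\lesssim1$ of rows, one for each candidate mode. Write $\operatorname{lse}(v)=\log\sum_Ie^{v_I}$.

> **Algorithm 1.** Set $E=\lceil T^{13/16}\rceil$, $S=\lceil3\log_2T\rceil$ and $\mu=M^cT^{13/16}$. For $n=0,E,2E,\dots$:
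>
> 1. Compute a unit vector $b\leftarrow\mathsf{FreeDirection}$ from rounds $1,\dots,n$.
> 2. For each trial $s\in[S]$, compute $\widehat C\leftarrow\mathsf{ClassSums}(b)$ with fresh randomness, and set
> $$\widehat U=\operatorname*{argmin}_{U\in\mathbb R^{J\times(d+1)}}\ \sum_{t\le n}\operatorname{lse}(U\bar x_t)-\langle U,\widehat C\rangle+\frac\mu2\|U\|_F^2,\qquad \hat g_s(x)=\operatorname*{argmax}_{I\in[J]}(\widehat U\bar x)_I .$$
> 3. In rounds $n<t\le n+E$, predict $\hat y_t=\sum_s\Xi_{s,\hat g_s(x_t)}\bar x_t$. Learn the matrices $\Xi=(\Xi_{s,I})$ by online gradient descent on the square loss. Start from zero, use step size $E^{-1/2}$, and project onto $\|\Xi\|_F\le M^2$.

**Theorem 3 (Regret Bound).** Under Assumptions 1–5, Algorithm 1 runs in time $(MT)^c$ and satisfies
$$
\mathbb E[\mathrm{Reg}_T]\le M^c\,T^{15/16},
$$
where $c$ depends only on $D$.

**Corollary 4 (Smoothed gains).** Perturb the gains as in Proposition 2, and suppose that Assumptions 1–3 hold. With probability at least $1-\delta$ over the gains, Algorithm 1 has polynomial running time and expected regret $\mathsf{poly}\cdot T^{15/16}$ in each of the following cases.

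1. $p=K$ and $m\ge3K$.
2. For constants $c>0$ and $\varepsilon\in(0,1)$, we have $K\le m^c$, $r\le m^{1-\varepsilon}$ and $m\ge m_0(c,\varepsilon)$. Here $D=\lfloor c/\varepsilon\rfloor+1$ and $p=33(D+2)^2r+1$.

The polynomials now also involve $1/\rho$ and $1/\delta$. In the second case, $r$ may be any upper bound on the guard rank.

*Proof.* In the first case take $D=1$ and use $r\le K-1$. In the second, $m/(2Dp)=\Omega(m^\varepsilon)$, so the binomial coefficient in Proposition 2 is $\Omega(m^{\varepsilon D})$. This exceeds $m^c$ for large $m$. ∎

**Remark 1.** The guards and nominal points may be chosen after the gains are perturbed. No lower bound on mode frequencies or dwell times is needed. If more than $p$ inputs are perturbed, the additional perturbations can be absorbed into $z_t$.

**Remark 2.** Our hypotheses are stronger than those of the oracle-based results. In particular, we require recorded perturbations, an exactly specified model, and Assumptions 4 and 5. Assumption 4 excludes continuous PWA maps, whose adjacent modes have equal gains on $\mathcal F$. We do not claim that the exponent $15/16$ is optimal.

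### 3.1 Guarantees for Prediction and Simulation in PWA Systems

Consider a system with state $s_t\in\mathbb R^m$ and input $u_t$:
$$
s_{t+1}=A_{i_t}s_t+B_{i_t}u_t+a_{i_t}+e_t,\qquad i_t=g(u_t,s_t).
$$
Take $x_t=(u_t,s_t)$ and $y_t=s_{t+1}$. Then $\Gamma_i$ consists of $p$ columns of $B_i$. Under Assumptions 1–5, Theorem 3 bounds the one-step prediction error of any controller that perturbs those inputs.

For simulation, consider $T$ episodes of $H$ steps, with independent $N(0,\nu^2I_m)$ process noise and known $\nu$. Before episode $t$, a planner announces an initial law and a feedback policy for the nominal inputs. Let $P_t$ be the resulting law of $(x_1,\dots,x_H)$ given the past. Let $\widehat P_t$ be the law obtained by substituting the learner's current predictor for $f$.

**Theorem 5 (Simulation Regret).** Suppose that Assumptions 1–5 hold for the $TH$ concatenated rounds, and take $M\ge H$. A variant of Algorithm 1 that updates only between episodes runs in polynomial time and satisfies
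$$
\mathbb E\sum_{t=1}^T\mathrm{KL}(P_t\,\|\,\widehat P_t)\lesssim\nu^{-2}T^{15/16},\qquad
\mathbb E\sum_{t=1}^TW_2^2(P_t,\widetilde P_t)\lesssim(1+\nu^{-1})\,T^{31/32}.
$$
Here $W_2$ is the Wasserstein distance, and $\widetilde P_t$ is the projection of $\widehat P_t$ onto a ball of radius $M^c$.

The modes may be unstable. Only the true trajectory must obey the moment bound in Assumption 3.

## 4 Analysis

The proof of Theorem 3 has three stages. We state them here and prove them in the appendices.

Let $\mathbb E_t$ and $\mathbb P_t$ integrate over a fresh pair $(\xi,e)$ drawn from its conditional law given $\mathcal G_t$, with $x=z_t+\sigma\xi$ and $y=f(x)+e$. Quantities computed from data, such as $b$, are held fixed in these integrals. Let $\mathcal E$ be the concentration event of Lemma A.1.

### 4.1 Finding a Free Direction

For a unit $b\in\mathbb R^p$, let $\eta=\langle b,\xi\rangle$ and let $\eta'$ be an independent standard Gaussian. The point $x'=x+\sigma(\eta'-\eta)b$ is $x$ with its perturbation along $b$ resampled.

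**Theorem 6.** On $\mathcal E$, in every epoch, $\mathsf{FreeDirection}$ returns $b$ with
$$
\sum_{t\le n}\mathbb P_t\big(g(x)\ne g(x')\big)\lesssim T^{13/16}.
$$

The proof studies the convex function $\Phi(x)=\max_i\langle w_i,\bar x\rangle$. Vempala (2010) likewise used convexity to reveal relevant directions when learning convex sets. Here the labels are hidden, and Lemma D.1 supplies the link to observable quantities. Our scaling iteration is in the spirit of operator and tensor scaling (Gurvits, 2004; Bürgisser et al., 2018).

### 4.2 Recovering Class Sums

Let $c_i=\sum_{t\le n}\mathbb 1\{g(x_t)=i\}\,\bar x_t$. Let $C\in\mathbb R^{J\times(d+1)}$ have rows $c_1,\dots,c_K,0,\dots,0$.

**Theorem 7.** Each trial of $\mathsf{ClassSums}$ is *good* with probability at least $1/2$ given the past. On $\mathcal E$, a good trial returns $\widehat C$ with $\|\widehat C-C\|_F\lesssim T^{13/16}$ after a permutation of its rows.

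We use Hermite moments along $b$, as in Sedghi et al. (2016) and Makkuva et al. (2019). The modes are separated by a regularized form of the classical multiplication-operator method (see Henrion and Lasserre, 2005). The error bound does not depend on the mode frequencies.

### 4.3 Mode Prediction

Let $\mathcal E'$ be the event that $\mathcal E$ holds and every epoch has a good trial. Call round $t$ a *mistake* if the classifier from the first good trial of its epoch, relabeled as in Theorem 7, does not output $g(x_t)$.

**Theorem 8.** We have $\mathbb E[\mathbb 1_{\mathcal E'}\cdot\#\{\text{mistakes}\}]\lesssim T^{15/16}$.

The logistic loss depends on the labels only through class sums, a fact also exploited by Quadrianto et al. (2009). Our classifier therefore tracks the regularized leader that sees the true modes. That leader is equivariant under relabeling, so the algorithm never has to match labels across epochs.

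## 5 Discussion

Recorded perturbations make generic PWA systems with many modes learnable in polynomial time, provided the guards leave enough inputs free. Several questions remain.

- Can the result be extended to guards that read every perturbed direction?
- Is polynomial time in $K$ possible when the perturbations are not observed?
- What is the best regret exponent attainable in polynomial time?

## Appendix A. Notation and Concentration

Tensor norms are Frobenius norms, and all derivatives are in the first $p$ coordinates. For a polynomially bounded function $h$, let $h_\sigma(z)=\mathbb E\,h(z+\sigma\xi)$. The Hermite tensors satisfy
$$
\mathbb E[h(z+\sigma\xi)\,\mathrm{He}_k(\xi)]=\sigma^k\nabla^kh_\sigma(z).\tag{A.1}
$$
Put $\operatorname{gap}(x)=\min_{i\ne j}|\langle w_i-w_j,\bar x\rangle|$ and $\omega_t=1+\|z_t\|+\|\xi_t\|+\|e_t\|$.

**Lemma A.1.** There are $L\lesssim1$ and an event $\mathcal E$ of probability at least $1-T^{-2}$ on which the following hold.

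(a) $\max_t\omega_t\le L$ and $\sum_t\mathbb E_t[\omega^{7D}\mathbb 1\{\omega>L\}]\le1$.

(b) Let $Z_t$ be either $\mathbb 1\{g(x_t)=i\}\bar x_t$ or $y_t^{\otimes j}\otimes(\bar z_t,\xi_t)\otimes\mathrm{He}_k(\xi_t)$ with $j,k\le3D+1$. For all $n\le T$,
$$
\Big\|\sum_{t\le n}(Z_t-\mathbb E_tZ)\Big\|\lesssim\sqrt T .
$$

(c) $\sum_t\mathbb P_t\big(\operatorname{gap}(x)\le T^{-3/16}\big)\lesssim T^{13/16}$.

*Proof.* We have $\|\omega_t\|_{L^q}\lesssim\sqrt q$ for all $q\geq2$. Take $q$ to be a large multiple of $\log(MT)$, so that $q\lesssim1$. Markov's inequality gives (a).

Each entry of $Z_t$ is at most a fixed power of $M\omega_t$ in magnitude, so its $L^q$ norm is $\lesssim1$. The Burkholder and Doob inequalities bound the $L^q$ norm of its maximal centered partial sum by $\lesssim\sqrt T$. Markov's inequality and a union bound over the $\lesssim1$ entries give (b).

The $t$-th summand in (c) lies in $[0,1]$ and is $\mathcal G_t$-measurable. Its mean given $\mathcal G_{t-1}$ is at most $K^2T^{-3/16}/\gamma$. Azuma's inequality gives (c). ∎

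## Appendix B. Proof of Proposition 1

We use the following result of Li, Zadik and Zampetakis (2024). Let $\phi:\mathbb R\to[-1,1]$ be 1-periodic and 1-Lipschitz. Consider targets $\phi(2\sqrt d\langle w,x\rangle)$ with unit $w$, inputs $x\sim N(0,I_d)$, and Gaussian label noise of variance $d^{-2}$. Suppose that a polynomial-time algorithm, with probability $2/3$, beats the square loss of the best constant by $1/\mathsf{poly}(d)$. Then GapSVP with polynomial approximation factor has a polynomial-time quantum algorithm.

Take $\phi(u)=\operatorname{dist}(u,\mathbb Z)$ and $u=2\sqrt d\langle w,x\rangle$. On $[k/2,(k+1)/2]$, the function equals $u-k/2$ for even $k$ and $(k+1)/2-u$ for odd $k$. As affine functions of $x$, these pieces are pairwise at least $1$ apart. Piece $k$ is selected by the score $ku-k(k+1)/4$.

Keep the pieces with $|k|\le5\sqrt d\log d$, rescale the scores, and pad the output with zeros. With $z_t=0$ and $\sigma=1$, this is an instance of the stated form. It agrees with the periodic target except with probability $d^{-\omega(1)}$.

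Run the learner with a sufficiently large polynomial horizon, and return its predictor from a uniformly random round, clipped to $[0,1/2]$. Its expected squared error is $o(1)$, whereas the variance of the target tends to $1/48$. By Markov's inequality, this is an algorithm of the kind described above. ∎

## Appendix C. Proof of Proposition 2

We use a leave-one-out argument, as in Anderson et al. (2014), and repeat it enough times to allow a union bound over $b$. In this appendix, $\mathsf{poly}$ is as in the proposition.

Fix $i$ and a unit $b$, and condition on $\Gamma_j$ for $j\ne i$. Then $\beta=\Gamma_ib$ is $N(\beta_0,\rho^2I_m)$ with $\|\beta_0\|\le R$. There are $2Dp$ unit-norm polynomials of degree at most $D$ that vanish at all other points $\Gamma_jb$ and have independent values at $\beta$:

- Under the first hypothesis, choose $2Dp$ disjoint blocks of $\lfloor m/(2Dp)\rfloor$ coordinates. By counting dimensions, each block supports such a polynomial.
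- Under the second, the affine hull of the other points has at least $m-K+2\ge2p$ orthonormal normal vectors. Take the corresponding affine functions.

Each such polynomial $h$ has $\|h(\beta)\|_{L^2}\ge\kappa$ for some $\kappa=1/\mathsf{poly}$. To see this, expand $h$ in orthonormal Hermite polynomials of $(\beta-\beta_0)/\rho$. There are polynomially many of these, each has polynomial coefficient norm in $\beta$, and each expansion coefficient is at most $\|h(\beta)\|_{L^2}$ in magnitude.

The Carbery–Wright inequality now gives $\mathbb P(|h(\beta)|\le\epsilon)\le C_0D(\epsilon/\kappa)^{1/D}$ for an absolute constant $C_0$. All $2Dp$ values are therefore at most $\epsilon$ in magnitude with probability at most $[(C_0D)^{2D}\epsilon^2/\kappa^2]^p$.

With probability at least $1-\delta/2$, every map $b\mapsto((\Gamma_jb)^{\otimes l})_{l\le D}$ is $L_0$-Lipschitz on the sphere, where $L_0=\mathsf{poly}$. Take a net of the sphere with mesh $\epsilon/(2KL_0)$ and size at most $(6KL_0/\epsilon)^p$. The total failure probability over all $i$ and all net points is at most
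$$
K\big[6KL_0(C_0D)^{2D}\epsilon/\kappa^2\big]^p ,
$$
which is at most $\delta/2$ for a suitable $\epsilon=1/\mathsf{poly}$.

Thus each net point $b$ has polynomials $h_i$ of norm at most $1/\epsilon$ with $h_i(\Gamma_jb)=\mathbb 1\{i=j\}$. At any $b'$ within the mesh of $b$, the matrix $(h_i(\Gamma_jb'))_{ij}$ differs from the identity by at most $1/(2K)$ in each entry. Its inverse has absolute row sums at most $2$. Applying this inverse to $(h_i)_i$ gives interpolants at $b'$ of norm at most $2/\epsilon$. ∎

## Appendix D. Finding a Free Direction

### D.1 An Identity for the Curvature of the Guards

Let $Q_n=\sum_{t\le n}\nabla^2\Phi_\sigma(z_t)$. Since $\Phi$ is convex, $Q_n\succeq0$. For $1\le j\le D$, the learner can compute
$$
\widehat Y_j=\sum_{t\le n}y_t^{\otimes j}\otimes\big(\bar z_t\otimes\mathrm{He}_{j+2}(\xi_t),\ \mathrm{He}_{j+3}(\xi_t)\big).
$$
Call the last $j+2$ slots of each component *active*. Then $\widehat Y_j$ is a symmetric $(j+2)$-linear map on $\mathbb R^p$ with values in a Euclidean space. Let $Y_j$ be the same sum with each term replaced by its $\mathbb E_t$-expectation. On $\mathcal E$, we have $\|\widehat Y_j\|\lesssim T$ and $\|\widehat Y_j-Y_j\|\lesssim\sqrt T$.

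**Lemma D.1.**

(a) $Y_j$ vanishes whenever $j+1$ of its active arguments lie in $\mathcal F$.

(b) For each unit $a\in\mathcal F$, there are $Z_1,\dots,Z_D$ of norm $\lesssim1$ such that, for all $b\in\mathbb R^p$,
$$
b^\top Q_nb=\sum_{j=1}^D\big\langle Z_j,\ Y_j[\underbrace{a,\dots,a}_{j},b,b]\big\rangle .
$$

*Proof.* Let $F_{t,j}(z)=\mathbb E_t(f(z+\sigma\xi)+e)^{\otimes j}$. By (A.1) and the independence of $e$ and $\xi$,
$$
Y_j=\sum_{t\le n}\big(\sigma^{j+2}\,\bar z_t\otimes\nabla^{j+2}F_{t,j}(z_t),\ \sigma^{j+3}\,\nabla^{j+3}F_{t,j}(z_t)\big),
$$
up to the order of the inactive slots. For $a\in\mathcal F$, we have $g(x+a)=g(x)$ and $f(x+a)=f(x)+\Gamma_{g(x)}a$. Hence $F_{t,j}(z+a)$ is a polynomial of degree at most $j$ in $a\in\mathcal F$. This proves (a).

Let $\pi_i(z)=\mathbb P(g(z+\sigma\xi)=i)$. The leading coefficient of the same polynomial gives
$$
\partial_a^jF_{t,j}=j!\sum_i\pi_i\,(\Gamma_ia)^{\otimes j}.
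$$
Using the interpolants $q^{(i)}$ that Assumption 4 provides at $a$, we obtain
$$
\pi_i=q^{(i)}_0+\sum_{j=1}^D\frac1{j!}\big\langle q^{(i)}_j,\partial_a^jF_{t,j}\big\rangle .\tag{D.1}
$$

Let $w_i'$ denote the first $p$ coordinates of $w_i$. Expanding $\Phi=\sum_i\mathbb 1\{g=i\}\langle w_i,\bar x\rangle$ and applying (A.1) gives the first identity below. Differentiating the Lipschitz function $\Phi$ under the expectation gives the second:
$$
\Phi_\sigma=\sum_i\big(\langle w_i,\bar z\rangle\pi_i+\sigma^2\partial_{w_i'}\pi_i\big),\qquad
\partial_b\Phi_\sigma=\sum_i\langle w_i',b\rangle\pi_i .
$$
Differentiate the first identity twice along $b$. The cross term is $2\sum_i\langle w_i',b\rangle\partial_b\pi_i$, which equals $2\partial_b^2\Phi_\sigma$ by the second identity. Rearranging,
$$
\partial_b^2\Phi_\sigma=-\sum_i\big(\langle w_i,\bar z\rangle\,\partial_b^2\pi_i+\sigma^2\,\partial_{w_i'}\partial_b^2\pi_i\big).\tag{D.2}
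$$
Substitute (D.1) into (D.2), evaluate at $z_t$, and sum over $t$. This proves (b) with
$$
Z_j=-\frac1{j!}\sum_iq^{(i)}_j\otimes\big(\sigma^{-j-2}w_i,\ \sigma^{-j-1}w_i'\big).\qquad∎
$$

### D.2 A Scaling Lemma

Let $P=(P_j)_j$ be a tuple of vector-valued symmetric tensors on $\mathbb R^p$, of orders between $1$ and $k$. For a matrix $A$, let $A\cdot P$ be the result of applying $A$ to every active slot. Let $\Pi_V$ denote the orthogonal projection onto $V$.

**Lemma D.2.** Suppose that $\|P\|\le1$ and $\|\Pi_{\mathcal F}\cdot P\|\le\epsilon\le1/2$ for an unknown subspace $\mathcal F$ of codimension $r$. Given $P$ and $\epsilon$, one can find in polynomial time a subspace $V$ of codimension at most $32k^2r$ with
$$
\|\Pi_V\cdot P\|\le4k\epsilon^{3/4}.
$$

*Proof.* Start from $A=I$. While $\|A\cdot P\|>4k\epsilon$, let $N_j$ be the flattening of $A\cdot P_j$ whose rows are indexed by one active slot, and update
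$$
G=\frac{\sum_jN_jN_j^\top}{\|A\cdot P\|^2},\qquad A\leftarrow(I-G/2)^{1/2}A .
$$
Here $G\succeq0$ and $\operatorname{tr}G=1$. Thus $A$ remains an invertible contraction, and $\log|\det A|$ decreases by at most $1/2$ per step.

Let $O$ be a $p\times r$ matrix whose columns form an orthonormal basis of $\mathcal W=\mathcal F^\perp$. Put $X=AO$, and consider the potential
$$
\Psi=\log\det(\epsilon^2I_r+X^\top X).
$$
Let $\Pi_+$ project onto the left singular vectors of $X$ with singular value at least $\epsilon$, and let $\Pi_-=I-\Pi_+$. Then $\|\Pi_-A\Pi_{\mathcal W}\|_{\rm op}\le\epsilon$. For each order $l\leq k$, we have the telescoping identity
$$
I^{\otimes l}=\Pi_{\mathcal F}^{\otimes l}+\sum_{h=1}^l\Pi_{\mathcal F}^{\otimes(h-1)}\otimes\Pi_{\mathcal W}\otimes I^{\otimes(l-h)}.
$$
While the loop runs, it follows that
$$
\|(\Pi_-A)\cdot P\|\le(k+1)\epsilon\le\tfrac12\|A\cdot P\| .
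$$

The projection $I-\Pi_-^{\otimes l}$ is dominated by the sum of $\Pi_+$ applied to each of the $l$ slots. By the symmetry of the tensors,
$$
\tfrac34\|A\cdot P\|^2\le\|A\cdot P\|^2-\|(\Pi_-A)\cdot P\|^2\le k\operatorname{tr}(\Pi_+G)\,\|A\cdot P\|^2 .
$$
An update subtracts $X^\top GX/2$ from $X^\top X$. By concavity of $\log\det$, it lowers $\Psi$ by at least
$$
\tfrac12\operatorname{tr}\!\big(GX(\epsilon^2I+X^\top X)^{-1}X^\top\big)\ge\tfrac14\operatorname{tr}(G\Pi_+)\ge\frac3{16k}.
$$
The total decrease of $\Psi$ is at most $r\log(1+\epsilon^{-2})\le3r\log(1/\epsilon)$. The loop therefore stops within $16kr\log(1/\epsilon)$ steps, and at that point $-\log|\det A|\le8kr\log(1/\epsilon)$.

All singular values of $A$ are at most $1$, so at most $32k^2r$ of them are below $\epsilon^{1/(4k)}$. Let $V$ be spanned by the remaining right singular vectors. Then $\|\Pi_VA^{-1}\|_{\rm op}\le\epsilon^{-1/(4k)}$, and hence
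$$
\|\Pi_V\cdot P\|\le\epsilon^{-1/4}\|A\cdot P\|\le4k\epsilon^{3/4}.\qquad∎
$$

### D.3 Proof of Theorem 6

We define $\mathsf{FreeDirection}$ in each case of Assumption 5 and show that, on $\mathcal E$,
$$
b^\top Q_nb\lesssim T^{5/8}.\tag{D.3}
$$

**Case $p\ge33(D+2)^2r+1$.** Apply Lemma D.2 with $P=\widehat Y/(M^cT)$, $k=D+2$ and $\epsilon=T^{-1/2}$, and return any unit $b\in V$. If the loop exceeds $16kp\log(1/\epsilon)$ steps or $V=\{0\}$, return an arbitrary unit vector.

On $\mathcal E$, the hypotheses of Lemma D.2 hold by Lemma D.1(a). Hence $\|\Pi_V\cdot Y\|\lesssim T^{5/8}$ and $\dim V\ge r+1$. In particular, $V\cap\mathcal F$ contains a unit vector $a$. Lemma D.1(b) with this $a$ gives (D.3). The algorithm never needs to find $a$.

**Case $D=1$ and $p\ge r+1$.** Let $Y_1\{Z\}$ be the symmetric matrix obtained by contracting all but two active slots of $Y_1$ with $Z$. By Lemma D.1, every such matrix vanishes on $\mathcal F\times\mathcal F$. Since $\mathcal F\ne\{0\}$, the same lemma gives $Q_n=Y_1\{Z^\star\}$ for some $Z^\star$ in a centered ball $\mathcal B$ of radius $M^c$.

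Choose $\tau=M^{c'}\sqrt T$ so that $\|\widehat Y_1\{Z\}-Y_1\{Z\}\|\le\tau$ throughout $\mathcal B$ on $\mathcal E$. Let $N(Z)=\widehat Y_1\{Z\}+2\tau I$. Maximize $\log\det N(Z)$ over $Z\in\mathcal B$ with $N(Z)\succ0$, to additive accuracy $1$. This is a convex program (Vandenberghe et al., 1998). Let $\widehat N$ be the resulting matrix, and return a unit eigenvector $b$ for its smallest eigenvalue. Testing on a unit vector of $\mathcal F$ shows that $b^\top\widehat Nb\le3\tau$.

The matrix $N^\star=N(Z^\star)\succeq Q_n+\tau I$ is feasible. Let $\theta$ be the largest eigenvalue of $\widehat N^{-1}N^\star$. The convex combination $(p\widehat N+N^\star)/(p+1)$ is also feasible, and its determinant is at least $\theta\det\widehat N/(e(p+1))$. Near-optimality gives $\theta\le e^2(p+1)$. Therefore $b^\top Q_nb\le3\theta\tau\lesssim\sqrt T$, which implies (D.3).

**From curvature to mode changes.** Let
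$$
\Delta=\langle w_{g(x)}-w_{g(x')},\bar x\rangle+\langle w_{g(x')}-w_{g(x)},\bar x'\rangle=\sigma(\eta-\eta')\big\langle w'_{g(x)}-w'_{g(x')},b\big\rangle .
$$
Both summands are nonnegative, so $\Delta\ge\operatorname{gap}(x)\mathbb 1\{g(x)\ne g(x')\}$. Since $\eta'$ is independent of $x$ and $\eta$ is independent of $x'$, symmetry and (A.1) give
$$
\mathbb E_t\Delta=2\sigma\,\mathbb E_t\big[\eta\langle w'_{g(x)},b\rangle\big]=2\sigma^2\,\partial_b^2\Phi_\sigma(z_t).
$$
For $s=T^{-3/16}$, Markov's inequality, Lemma A.1(c) and (D.3) now yield
$$
\sum_{t\le n}\mathbb P_t(g(x)\ne g(x'))\le\sum_{t\le n}\mathbb P_t(\operatorname{gap}(x)\le s)+\frac{2\sigma^2}{s}\,b^\top Q_nb\lesssim T^{13/16}.\qquad∎
$$

## Appendix E. Recovering Class Sums

Let $\beta_i=\Gamma_ib$ and $\eta_t=\langle b,\xi_t\rangle$. For a polynomial $q$ of degree at most $3D$, the learner can compute
$$
\widehat{\mathcal L}(q)=\sum_{t\le n}\Big(\sum_j\frac{\langle q_j,y_t^{\otimes j}\rangle\,\mathrm{He}_j(\eta_t)}{j!\,\sigma^j}\Big)(\bar x_t-\sigma\eta_tb)\in\mathbb R^{d+1}.
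$$

### E.1 Moments Along the Free Direction

**Lemma E.1.** There is $\lambda=M^cT^{13/16}$ such that, on $\mathcal E$, every $q$ of degree at most $3D$ satisfies
$$
\Big\|\widehat{\mathcal L}(q)-\sum_iq(\beta_i)c_i\Big\|\le\lambda\|q\| .
$$

*Proof.* Take $\|q\|=1$. For every unit $b$, the quantity $\widehat{\mathcal L}(q)$ is a linear function, of norm $\lesssim1$, of the tensor sums in Lemma A.1(b). We may therefore replace each summand by its $\mathbb E_t$-expectation at a total cost $\lesssim\sqrt T$. This holds even though $b$ and $q$ depend on the data.

Next replace $y$ by $y'=\Theta_{g(x')}\bar x+e$. Condition on $(\xi-\eta b,\eta',e)$. Then $g(x')$ and $\bar x-\sigma\eta b$ are fixed, and $y'$ is affine in $\eta$ with slope $\sigma\beta_{g(x')}$. Recall that $\mathbb E[\eta^l\mathrm{He}_j(\eta)]$ is zero for $l<j$ and equals $j!$ for $l=j$. The modified summand thus has expectation
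$$
\mathbb E_t\big[q(\beta_{g(x')})(\bar x-\sigma\eta b)\big]=\mathbb E_t\big[q(\beta_{g(x')})\,\bar x\big].
$$

Now replace $g(x')$ by $g(x)$ on the right. Each of the last two replacements changes the integrand only on $\{g(x)\ne g(x')\}$, and there by $\lesssim\omega^{7D}$. By Theorem 6 and Lemma A.1(a), their total cost is $\lesssim T^{13/16}$.

Finally, Lemma A.1(b) shows that $\sum_{t\le n}\mathbb E_t[q(\beta_{g(x)})\bar x]$ differs from $\sum_iq(\beta_i)c_i$ by $\lesssim\sqrt T$. ∎

### E.2 Proof of Theorem 7

Let $\hat\ell$ be the last coordinate of $\widehat{\mathcal L}$. It approximates $\ell(q)=\sum_in_iq(\beta_i)$, where $n_i$ counts the visits to mode $i$ up to round $n$. The subroutine $\mathsf{ClassSums}$ is as follows.

1. Draw a uniformly random unit $v\in\mathbb R^m$ and a uniformly shifted grid of spacing $\delta=M^{-c}$. Keep $J=\lceil2M/\delta\rceil+2$ consecutive cells covering $[-M,M]$.
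2. On polynomials of degree at most $D$, define a bilinear form and a self-adjoint operator $X$ by
$$
\langle q,q'\rangle_*=\hat\ell(qq')+2(D+1)\lambda\langle q,q'\rangle,\qquad\langle Xq,q'\rangle_*=\hat\ell\big(\langle v,\cdot\rangle\,qq'\big).
$$
If the form is not positive definite, return zero.
3. For each cell $I$, apply the spectral projector $\Pi_I$ of $X$ to the constant polynomial, obtaining $u_I=\Pi_I1$. Return the rows $\widehat C_I=\widehat{\mathcal L}(3u_I^2-2u_I^3)$.

The cubic in the last step is the purification polynomial of McWeeny (1960).

**Good trials.** Let $q^{(i)}$ be the interpolants at $b$, and let $s_i=\langle v,\beta_i\rangle\in[-M,M]$. For $i\ne j$,
$$
1=|q^{(i)}(\beta_i)-q^{(i)}(\beta_j)|\lesssim\|\beta_i-\beta_j\| .
$$
For a suitable $\delta$, the $s_i$ are therefore pairwise more than $\delta$ apart with probability at least $3/4$. With probability at least $3/4$, they are all at least $\delta/(8K)$ from the grid points. Call the trial good if both events occur. Distinct modes then occupy distinct cells.

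**Approximate eigenvectors.** We now work on $\mathcal E$. Young's inequality gives $\|qq'\|\le\sqrt{\deg q+1}\,\|q\|\|q'\|$. By Lemma E.1,
$$
\ell(q^2)+\lambda\|q\|^2\le\|q\|_*^2\le\ell(q^2)+3(D+1)\lambda\|q\|^2.\tag{E.1}
$$
The polynomial $(\langle v,\cdot\rangle-s_i)q^{(i)}$ vanishes at every $\beta_j$. Hence, for all $q'$,
$$
\big|\langle(X-s_i)q^{(i)},q'\rangle_*\big|\lesssim\lambda\|q'\|\le\sqrt\lambda\,\|q'\|_* ,
$$
so $\|(X-s_i)q^{(i)}\|_*\lesssim\sqrt\lambda$. In a good trial, the spectral theorem gives
$$
\big\|\Pi_Iq^{(i)}-\mathbb 1\{s_i\in I\}q^{(i)}\big\|_*\le\frac{8K}\delta\|(X-s_i)q^{(i)}\|_*\lesssim\sqrt\lambda .
$$
The remainder $1-\sum_iq^{(i)}$ vanishes at every $\beta_j$, so its $*$-norm is $\lesssim\sqrt\lambda$ by (E.1). Summing these bounds,
$$
\Big\|u_I-\sum_{i:s_i\in I}q^{(i)}\Big\|_*^2\lesssim\lambda .
$$
The lower bound in (E.1) then yields
$$
\|u_I\|\lesssim1,\qquad\sum_jn_j\big(u_I(\beta_j)-\mathbb 1\{s_j\in I\}\big)^2\lesssim\lambda .
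$$

**Conclusion.** Let $\psi(u)=3u^2-2u^3$. Since $\psi(u)=u^2(3-2u)$ and $1-\psi(u)=(1-u)^2(1+2u)$, we obtain
$$
\sum_jn_j\big|\psi(u_I(\beta_j))-\mathbb 1\{s_j\in I\}\big|\lesssim\lambda .
$$
Also $\|c_j\|\lesssim n_j$ and $\|\psi(u_I)\|\lesssim1$. Lemma E.1 therefore gives $\|\widehat C_I-\sum_{j:s_j\in I}c_j\|\lesssim\lambda$ for each of the $J\lesssim1$ cells. ∎

## Appendix F. Mode Prediction and Regret

### F.1 Proof of Theorem 8

Regard $[K]$ as a subset of $[J]$. Define the logistic loss with the true labels, and its regularized leader, by
$$
\ell_t(U)=\operatorname{lse}(U\bar x_t)-(U\bar x_t)_{g(x_t)},\qquad U_t=\operatorname*{argmin}_U\sum_{t'<t}\ell_{t'}(U)+\frac\mu2\|U\|_F^2 .
$$
On $\mathcal E'$, we have $\max_t\|\bar x_t\|\le L'$ for a deterministic $L'\lesssim1$, and each $\ell_t$ is $\sqrt2L'$-Lipschitz.

Fix $n<t\le n+E$, and permute the rows of the good trial as in Theorem 7. The objectives defining $U_t$ and $\widehat U$ differ by
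$$
\langle U,\widehat C-C\rangle+\sum_{n<t'<t}\ell_{t'}(U),
$$
whose Lipschitz constant is $\lesssim T^{13/16}$. Strong convexity gives $\|\widehat U-U_t\|_F\lesssim T^{13/16}/\mu$.

Choose the constant in $\mu$ so that $\|(\widehat U-U_t)\bar x_t\|_\infty\le1/2$. This leaves room to compute $\widehat U$ only to inverse-polynomial accuracy. In a mistake round, $U_t$ then scores some incorrect class no more than $1$ below the correct class. Consequently $\ell_t(U_t)\ge\log(1+e^{-1})\ge1/4$.

The standard bound for the regularized leader (Shalev-Shwartz, 2012) states that, for every $U$,
$$
\sum_t\ell_t(U_t)\le\sum_t\ell_t(U)+\frac\mu2\|U\|_F^2+\frac{2L'^2T}\mu .
$$
Set $N=T^{1/16}$. Let the first $K$ rows of $U$ be $Nw_i$, and let the remaining rows be $(0,\dots,0,-2NL')$. Then $\mu\|U\|_F^2\lesssim T^{15/16}$. On $\mathcal E'$,
$$
\ell_t(U)\le J\big(e^{-N\operatorname{gap}(x_t)}+e^{-N}\big).
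$$
By Assumption 2,
$$
\mathbb E\,e^{-N\operatorname{gap}(x_t)}=\int_0^\infty Ne^{-Ns}\,\mathbb P(\operatorname{gap}(x_t)\le s)\,ds\le\frac{K^2}{\gamma N}.
$$
Hence $\mathbb E[\mathbb 1_{\mathcal E'}\sum_t\ell_t(U_t)]\lesssim T^{15/16}$, and the theorem follows. ∎

### F.2 Proof of Theorem 3

An epoch has no good trial with probability at most $2^{-S}\le T^{-3}$. Thus $\mathbb P(\mathcal E')\ge1-2T^{-2}$. By Assumption 1,
$$
\mathbb E[\mathrm{Reg}_T]=\mathbb E\sum_t\big(\|\hat y_t-y_t\|^2-\|e_t\|^2\big).
$$

The square loss is convex in $\Xi$, and its gradient $\nabla_t$ has norm $\lesssim\omega_t^2$. In each epoch, the regret of projected gradient descent against every feasible $\Xi$ is at most
$$
\frac{M^4\sqrt E}2+\frac1{2\sqrt E}\sum_t\|\nabla_t\|^2 .
$$
This bound holds pathwise. Summed over epochs, its expectation is $\lesssim T^{19/32}$.

On $\mathcal E'$, use the comparator that assigns $\Theta_i$ to the cell of mode $i$ in the first good trial and is zero elsewhere. It is feasible because $R\sqrt K\le M^2$. It predicts $f(x_t)$ exactly except in mistake rounds, where its loss is $\lesssim1$. By Theorem 8, its expected excess loss on $\mathcal E'$ is $\lesssim T^{15/16}$.

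Off $\mathcal E'$, use the zero comparator. By Cauchy–Schwarz, this contributes $\lesssim T\sqrt{2T^{-2}}\lesssim1$. Adding the three contributions proves the regret bound.

All tensors and polynomial spaces have dimension $\lesssim1$. Each epoch performs $\lesssim1$ eigendecompositions and solves $\lesssim1$ convex programs to inverse-polynomial accuracy. The running time is therefore $(MT)^c$. ∎

## Appendix G. Proof of Theorem 5

Run Algorithm 1 with horizon $TH$ and with the epoch length multiplied by $H$. Take one gradient step per episode, on the sum of its $H$ losses. The epoch length and the gradient bounds grow by factors of at most $H\le M$, so Appendix F applies with larger constants. The predictor $\hat f_t$ is now fixed during episode $t$, and
$$
\mathbb E\sum_{t=1}^T\sum_{h=1}^H\|\hat f_t(x_{t,h})-f(x_{t,h})\|^2\lesssim T^{15/16}.
$$

We compare the two systems through their Gaussian transition kernels, as in Kakade et al. (2020). They share the initial law and the policy, so the chain rule gives
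$$
\mathrm{KL}(P_t\,\|\,\widehat P_t)\le\frac1{2\nu^2}\,\mathbb E_{P_t}\sum_{h=1}^H\|\hat f_t(x_h)-f(x_h)\|^2 .
$$
Summing over $t$ proves the first claim.

Let $\mathbf x$ denote the true trajectory, and let $L''=M^c$ be the radius of the ball. Couple $\mathbf x$ with its own projection, and couple the two projected laws maximally. This gives
$$
W_2^2(P_t,\widetilde P_t)\le2\,\mathbb E_{P_t}\big[\|\mathbf x\|^2\mathbb 1\{\|\mathbf x\|>L''\}\big]+8L''^2\,\mathrm{TV}(P_t,\widehat P_t).
$$
For large enough $c$, Assumption 3 makes the expectation of the first term at most $1/T$. By the Pinsker and Cauchy–Schwarz inequalities,
$$
\mathbb E\sum_t\mathrm{TV}(P_t,\widehat P_t)\le\Big(\frac T2\,\mathbb E\sum_t\mathrm{KL}(P_t\,\|\,\widehat P_t)\Big)^{1/2}\lesssim\nu^{-1}T^{31/32}.
$$
This proves the second claim. ∎
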